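# Hardness of Deterministic Truthful Auctions with Easy Demand Queries and One All-or-Nothing Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobzinski and Vondrák proved that, unless $NP=RP$, deterministic truthful polynomial-time mechanisms lose a polynomial factor in combinatorial auctions with succinct submodular valuations. In their bidding language, a bidder cannot even find her favorite bundle at given item prices without solving an NP-hard problem. They asked whether a similar theorem holds for a language in which such demand queries are easy.

We prove such a theorem for auctions with submodular bidders and one extra bidder, who has a publicly known value for the set of all $m$ items and no value for anything less. Each submodular bid is an explicit sum of functions on disjoint blocks of at most three items, plus a constant for receiving a nonempty bundle. Unless $NP\subseteq P/poly$, no deterministic truthful polynomial-time mechanism for these auctions has approximation ratio $m^{\gamma}$, where $\gamma>0$ is an absolute constant. The same auctions admit a deterministic $2$-approximation algorithm and a universally truthful $O((\log\log m)^2)$-approximation mechanism, both running in polynomial time. The block size is optimal: with blocks of two items, VCG runs in polynomial time.

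## 1 Introduction

Does truthfulness remain computationally expensive when every bidder can easily decide what to buy at given item prices?

In a combinatorial auction, a set $M$ of $m$ items is divided among bidders with monotone valuations $v_i:2^M\to\mathbb R_+$, where $v_i(\emptyset)=0$. A mechanism chooses disjoint bundles $S_i$ and charges payments. It is *truthful* if no bidder can increase her value minus her payment by misreporting. It has *ratio* $\rho$ if the welfare $\sum_i v_i(S_i)$ is always at least $1/\rho$ times the optimum. A valuation is *submodular* if the marginal value of an item never increases as the bundle grows. A *demand query* specifies item prices and asks for a bundle that maximizes value minus price.

For submodular bidders, a greedy algorithm has ratio $2$ [10], but efficient truthful mechanisms do much worse. This was first shown for mechanisms that use value queries [5, 8]. Dobzinski and Vondrák [7] then constructed a succinct class of submodular valuations for which a deterministic truthful polynomial-time mechanism with ratio $m^{1/2-\epsilon}$ implies $NP=RP$. Daniely, Schapira and Shahaf [4] obtained results of this kind through shattering. Qiu and Weinberg [14] gave a mechanism with ratio $O(\sqrt{m/\log m})$, together with matching lower bounds in these models.

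These reductions show that some bidder faces a large menu of bundles, and then give her a valuation that is hard to maximize over that menu. A menu of item prices is already large enough for this purpose. So the reductions cannot work in a language with easy demand queries, and the first open question of [7] asks what happens in such languages. The distinction matters. With demand queries, universally truthful mechanisms (distributions over deterministic truthful ones) achieve ratio $O((\log\log m)^2)$ [1], recently improved to $O(\log\log m)$ [18].

The published separations between truthful mechanisms and algorithms that do allow demand queries come from communication complexity, and they are by constant factors. Assadi, Khandeparkar, Saxena and Weinberg [2] proved one for two XOS bidders. Closest to our setting, Ron, Thomas, Weinberg and Zhang [17] added a single-minded bidder to two subadditive ones and proved a lower bound of $1+\sqrt3$, where algorithms achieve $2$. Polynomial bounds are known for the stronger requirement that an interactive protocol have dominant strategies; see Qiu [13]. None of these results applies to succinct bids, which can simply be sent to the auctioneer.

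**Our main results** Let $\mathcal C_k$ be the class of valuations that are a sum of monotone submodular functions on disjoint blocks of at most $k$ items, plus a constant for a nonempty bundle. Each bidder chooses her own blocks. We consider $n$ *ordinary* bidders with valuations in $\mathcal C_k$ and one *all-or-nothing* bidder, who has value $\lambda$ for $M$ and value $0$ for every other bundle. The number $\lambda$ may be public, so this bidder can be viewed as a seller who values keeping the lot intact.

- For $k=3$, no deterministic truthful polynomial-time mechanism has ratio $n^{1/5}$ or $m^{1/566}$, unless $NP\subseteq P/poly$ (Theorem 2.1).

- For $k=3$, demand queries are easy, and known results give ratio $2$ without truthfulness and ratio $O((\log\log m)^2)$ with universal truthfulness. For $k=2$, a deterministic truthful polynomial-time mechanism finds the optimum (Proposition 2.2).

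Thus the polynomial gap of [7] between algorithms and deterministic truthful mechanisms persists in an explicit language with easy demand queries. In this language there is also a polynomial gap between deterministic and universally truthful mechanisms. Our theorem does not subsume that of [7]: one bidder is not submodular, the assumption is non-uniform, and the exponent, which we have not optimized, is much smaller.

**Techniques** As in [5, 7], we study one bidder's menu and do not characterize the mechanism. The use of a single-minded bidder follows [17], and the use of the Sauer–Shelah lemma to embed a hard problem follows [12, 3, 4]. Dobzinski [6] showed that, for general valuations, a mechanism making few demand queries offers menus that are minima of few affine price functions. This suggests looking for a menu that is far from item pricing. Our main contribution is an extremal argument that forces such a menu to appear. Its analysis uses the conditioning technique known as pinning or correlation rounding [11, 15], and an orientation of subgraphs of the hypercube in the spirit of [9].

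**Open questions** We do not know whether the all-or-nothing bidder can be removed. We use her only to ensure that if one ordinary bidder is served, then many are. It would also be interesting to find the right exponent, and to replace the assumption by $NP\ne RP$.

## 2 Deterministic Truthful Mechanisms with Easy Demand Queries

**Theorem 2.1.** *Consider auctions with $m$ items, $n$ bidders with valuations in $\mathcal C_3$, and one all-or-nothing bidder with a public value. Suppose that a deterministic truthful polynomial-time mechanism has ratio at most $\max\{n^{1/5},m^{1/566}\}$ for all sufficiently large $n$ and $m$. Then $NP\subseteq P/poly$.*

We assume neither individual rationality nor nonnegative payments. Only the allocation has to be computed efficiently.

**Proof sketch** Once an ordinary bidder receives an item, the value $\lambda$ is lost, and the mechanism must serve many ordinary bidders to make up for it. A served bidder is still served after any change of bid that raises her value for her bundle. After such a change, therefore, many bidders are served again, although they may be different ones.

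We consider patterns of bids, placed on the items at random. We choose a pattern that maximizes the probability that someone is served, multiplied by a suitable weight. By maximality, every change that would greatly increase the weight is almost never available.

This forces the following picture for two well-served bidders $i$ and $j$. Bidder $i$ insists on a large set $R_i$ of items. Bidder $j$ insists on one item from each of many pairs, and each pair has exactly one item in $R_i$. The menu of $i$ offers her the item she wants from every pair, but charges much more for both items of any pair.

The menu of $i$ does not depend on her own bid. The main work is to show that, for some $i$ and $j$, the other bids do not reveal which item of each pair she wants. The menu then offers exponentially many choices, and on some $n$ pairs it offers all of them. Maximizing a valuation in $\mathcal C_3$ subject to taking one item per pair is NP-hard.

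### 2.1 The Bidding Language

A valuation in $\mathcal C_k$ is specified by an integer $c\ge0$, a partition of $M$ into blocks of size at most $k$, and a table for each block $X$. The table lists a monotone submodular function $v_X:2^X\to\mathbb Z_+$ with $v_X(\emptyset)=0$. The valuation is
$$v(S)=c\cdot[S\neq\emptyset]+\sum_X v_X(S\cap X),$$
where $[\cdot]$ denotes an indicator. It is monotone and submodular. All the ordinary valuations constructed below are in fact weighted coverage functions with polynomially bounded weights.

**Proposition 2.2.** *For auctions with ordinary bidders in $\mathcal C_3$ and one all-or-nothing bidder, the following are possible in polynomial time:*

1. *answering value and demand queries exactly;*
2. *achieving ratio $2$ with a deterministic algorithm;*
3. *achieving ratio $O((\log\log m)^2)$ in expectation with a universally truthful mechanism.*

*If the ordinary bidders are restricted to $\mathcal C_2$, then VCG runs in polynomial time.*

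*Proof.* Value queries, and all queries to the all-or-nothing bidder, are immediate. To find the best nonempty bundle at given item prices, try each item as a forced member and optimize every block separately. Then compare with the empty bundle.

An optimal allocation either gives everything to the all-or-nothing bidder or ignores her. For (2), take the better of the first option and the greedy allocation of [10]. For (3), toss a fair coin. Either give her everything for free, or run the mechanism of [1] on the ordinary bidders, answering its queries by (1).

On a block $\{e,e'\}$, every table has the form
$$\alpha_e[e\in S]+\alpha_{e'}[e'\in S]+\beta\,[S\cap\{e,e'\}\ne\emptyset]$$
with nonnegative coefficients. Build a network in which each item supplies one unit of flow. Item $e$ may send its unit to the block containing it in any ordinary bid, with profit $\alpha_e$. A block forwards flow to its bidder and earns $\beta$ on the first unit. A bidder forwards flow to the sink and earns $c$ on the first unit. An integral flow of maximum profit is an optimal allocation to the ordinary bidders. Comparing its value with $\lambda$ gives the optimum, and the VCG payments are computed in the same way. □

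### 2.2 The Reduction

From now on, $n$ is the fifth power of a sufficiently large even integer, and
$$\rho=n^{1/5},\qquad a=n^{112},\qquad m=2na,\qquad \lambda=\frac{na}{2\rho},\qquad \Delta=n^{54},\qquad \Gamma=n^{56}.$$
Since $m^{1/566}\le\rho$, the mechanism of Theorem 2.1 has ratio $\rho$ at these sizes. The value $\lambda$ never changes, and "bidder" will mean an ordinary bidder. We fix one shortest encoding of each valuation, so that the outcome depends only on the valuations.

We recall the taxation principle. Given the other bids $v_{-i}$, the *menu* of bidder $i$ consists of the bundles that she can obtain by some bid. Each such bundle $S$ has a price $p(S)$ that does not depend on her bid. When she bids $v$, she receives a bundle on the menu that maximizes $v(S)-p(S)$.

Put $p(\emptyset)=+\infty$ if the empty bundle is not on the menu. For a nonempty bundle $S$ on the menu, define its *surplus* by
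$$\sigma(v,S)=v(S)-p(S)+p(\emptyset).$$
Let $\sigma(v)$ be the largest surplus, or $-\infty$ if there is no such bundle. If $\sigma(v)>0$, the bidder receives a nonempty bundle. If she receives a nonempty bundle $S$, then $\sigma(v,S)=\sigma(v)\ge0$.

A *transversal* of a collection of disjoint pairs is a set consisting of one item from each pair.

**Definition 2.3** (Trap). *A trap consists of a bidder $i$, bids $v_{-i}$, a valuation $u\in\mathcal C_2$, and $n$ disjoint pairs of items, each item of which is a singleton block of $u$. The nonempty bundles $S$ on the menu of $i$ must satisfy the following conditions.*

- **(T1)** *Every $S$ has $\sigma(u,S)\le\Delta$.*
- **(T2)** *If $S$ contains both items of one of the pairs, then $\sigma(u,S)<-\Gamma$.*
- **(T3)** *Every transversal is contained in some $S$ with $\sigma(u,S)\ge0$.*

**Lemma 2.4.** *With the parameters above, every deterministic truthful mechanism of ratio $\rho$ has a trap that can be described by $poly(n)$ bits.*

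The lemma makes no assumption on running time. We prove it in Section 3, and first derive the theorem.

*Proof of Theorem 2.1.* MAX-2SAT, with at most two literals per clause, is NP-hard even when each variable occurs in at most three clauses [16]. Remove tautologies, and repeatedly fix the variables that occur with only one sign. Then each literal occurs in at most two clauses. Consider a nonempty formula of this kind, with at most $n$ variables and clauses in total. Take a trap as advice.

Assign a pair of the trap to each variable, and name its two items by the two literals of that variable. Assign a further pair $\{e_{C,\ell},e_{C,\ell'}\}$ to each two-literal clause $C=\ell\vee\ell'$. Define
$$w(S)=\sum_{\text{unit clauses }(\ell)}[\ell\in S]\;+\sum_{\text{two-literal }C}\ \sum_{\ell\in C}\big[S\cap\{\ell,e_{C,\ell}\}\ne\emptyset\big].$$
A literal $\ell$ and its items $e_{C,\ell}$ form a block of size at most three. Hence $u+2\Delta w\in\mathcal C_3$. Also, $0\le w\le 2n$.

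Let $w^*$ be the maximum of $w$ over transversals. The literal items in a transversal form an assignment. With the better choice from its own pair, a two-literal clause contributes $2$ if it is satisfied and $1$ otherwise. So $w^*$ is the optimum of the formula plus the number of two-literal clauses.

Run the mechanism on $(u+2\Delta w,\,v_{-i})$. By (T3), some bundle has surplus at least $2\Delta w^*>0$. By (T2), a bundle containing a whole pair has surplus less than $4n\Delta-\Gamma<0$. Every other bundle $S$ has $w(S)\le w^*$. If $w(S)\le w^*-1$, then by (T1) its surplus is at most $2\Delta w^*-\Delta$.

Therefore bidder $i$ receives a bundle $S$ with $w(S)=w^*$. This computes the optimum of the formula in polynomial time with polynomial advice. □

## 3 Finding a Trap

Fix a deterministic truthful mechanism of ratio $\rho$. We use the further parameters
$$f=\frac1{8\rho^2},\quad K=fn,\quad \epsilon=n^{-4},\quad g=n^{20},\quad t=n^{51},\quad N=n^{52},\quad \Lambda=n^{59}.$$
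Note that $K=n^{3/5}/8$ and $n\Lambda N=a$.

### 3.1 The Basic Instances

We describe bids on an abstract set of $na$ *positions*, and then map the positions to items.

**Definition 3.1** (Template). *A template gives each bidder $j$ a* base *$A_j$ of at most $a$ positions, an integer* subsidy *$c_j\in[0,3a]$, and at most $N$ pairwise disjoint* requests. *A request is a set of one or two positions, labeled as one of four kinds.*

- Rigid *requests are singletons. Those of bidder $j$ form a set $R_j$ of positions, with $|R_j|\in\{0,t\}$.*
- *A* link *from $j$ to $i\ne j$ is a request of $j$ consisting of an* inner end *in $R_i$ and an* outer end. *These links form a list $L_{ji}$ of length at most $g$, which is* full *if its length is $g$. No two links in the template share a position.*
- Conflict *requests come in triples. A conflict between two bidders consists of a request $\{q,q'\}$ of one and the requests $\{q\},\{q'\}$ of the other. Two bidders have at most one conflict.*
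- *All other requests are* stale.

*The bases, the rigid sets, the set of outer ends, and the position sets of the conflicts are pairwise disjoint. Stale requests avoid all these sets.*

A position of $R_i$ is *free* if it is not an inner end. A nonempty rigid set has at least $t-ng$ free positions. A bidder has at most $t+ng+2n\le N$ requests that are not stale.

A *placement* is an injection from the positions into $M$. Given a placement, we identify positions with their items. A bundle *misses* a request if it is disjoint from it. Bidder $j$ bids $v_j(\emptyset)=0$ and
$$v_j(S)=|S\cap A_j|+c_j+\Lambda\big(N-\#\{\text{requests of $j$ missed by }S\}\big)\qquad(S\ne\emptyset).$$
This valuation is in $\mathcal C_2$. Deleting a request never lowers it, and labels have no effect on it. We write $S_j$ for the bundle that $j$ receives, and $\sigma_j$ for $\sigma(v_j)$ on her menu.

To *clear* bidder $i$ is to delete all her requests other than conflict requests, and to relabel all links to $i$ as stale. The result is a template in which only the valuation of $i$ has changed. We denote her new valuation by $u_i$.

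A placement is *live* if some $S_j$ is nonempty. We write $\Pr$ for probability over a uniformly random placement, and $\delta(T)$ for the probability that the placement is live for the template $T$.

### 3.2 The Extremal Template

Let $\eta=\ln(6/f)$ and $\zeta=\ln(1/\epsilon)$. Define
$$\Phi_0(T)=\eta\cdot\#\{\text{rigid requests and links}\}+\zeta\cdot\#\{\text{nonempty rigid sets and full lists}\},$$
$$\Phi(T)=\Phi_0(T)+2\Gamma\cdot\#\{\text{conflicts}\}-\frac1n\sum_j|A_j|-\sum_jc_j .$$
Every template has $0\le\Phi_0=O(n^{52}\log n)$. There are finitely many templates. **For the rest of the proof, fix a template $T$ that maximizes $\delta(T)\exp(\Phi(T))$.**

Call bidder $j$ *major* in a placement if $|S_j\cap A_j|\ge fa$. Let $W$ be the set of major bidders.

**Lemma 3.2.** *We have $\delta(T)>0$ and $\sum_jc_j\le2a$. Every live placement has $|W|\ge K$.*

*Proof.* Consider the template with bases of size $a$, no subsidies and no requests. Its optimal welfare is at least $na=2\rho\lambda$, so all its placements are live. It has $\Phi=-a$. Hence $\delta(T)>0$ and $\Phi(T)\ge-a$. It follows that $\sum_jc_j\le a+\Phi_0(T)+n^2\Gamma\le2a$.

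In a live placement the all-or-nothing bidder gets value $0$, so $\sum_jv_j(S_j)\ge\lambda/\rho=4Ka$. The terms other than $|S_j\cap A_j|$ contribute at most $2a+n\Lambda N=3a$. Thus $\sum_j|S_j\cap A_j|\ge2Ka$. The bidders outside $W$ contribute at most $Ka$ to this sum, and each bidder in $W$ contributes at most $a$. □

Let $\Omega$ be the set of placements in which $\sigma_j\ge0$ for some $j$. It contains all live placements. Let $\pi$ be the uniform distribution on $\Omega$.

The *gain* of another template $T'$ is $G=\Phi(T')-\Phi(T)$. Maximality gives $\delta(T')\le\delta(T)\exp(-G)\le\Pr[\Omega]\exp(-G)$. So for every $\mathcal X\subseteq\Omega$ and $\beta\ge0$,
$$\Pr[\mathcal X]\le\beta\,\delta(T')\quad\Longrightarrow\quad\pi(\mathcal X)\le\beta\exp(-G).\tag{1}$$
In particular, we may take $\beta=1$ if every placement in $\mathcal X$ is live for $T'$.

Each $T'$ used below changes the valuation of only one bidder, so her menu stays the same. Her subsidy grows by less than $a$, so by Lemma 3.2 it stays within its allowed range.

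**Definition 3.3.** *A placement is* good *if it is live and the following hold for all distinct $i,j\in W$.*

- **(G1)** *$S_i$ misses no request of $i$.*
- **(G2)** *$R_i\ne\emptyset$, and $L_{ji}$ is full.*
- **(G3)** *On the menu of $i$, we have $\sigma(u_i)\le\Delta$.*
- **(G4)** *Every bundle $S$ on the menu of $i$ that contains both ends of a link in $L_{ji}$ has $\sigma(u_i,S)<-\Gamma$.*

**Lemma 3.4.** $\pi(\text{good})\ge\frac1{3n}-O(n^{-2})$.

*Proof.* Raising $c_j$ by one has gain $-1$ and makes every placement with $\sigma_j\ge0$ live. Hence $\Pr[\sigma_j\ge0]\le3\delta(T)$. Summing over $j$ gives $\pi(\text{live})\ge1/(3n)$.

We now bound the probability of each kind of failure for fixed $i$ and $j$. A bidder whose base has fewer than $fa$ positions is never major. So we may assume that both bases have at least $fa$ positions, which is more than $\Lambda$, $\Delta$ and $2t$.

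*(G1).* Clear $i$. Delete her conflict requests too, and relabel the other requests of those conflicts as stale. Remove $\Lambda$ positions from $A_i$ and raise $c_i$ by one. If $i$ was major and $S_i$ missed a request, her value for $S_i$ has strictly increased, so the placement is live for the new template. The gain is at least $\Lambda/n-\Phi_0(T)-2n\Gamma-1\ge n$. By (1), this failure has probability at most $\exp(-n)$.

*(G2).* Suppose that $R_j=\emptyset$. Delete the stale requests of $j$, and turn $k=t$ fixed positions of $A_j$ into rigid requests. Suppose instead that $R_i\ne\emptyset$ and that $L_{ji}$ has length $g-k$ with $k\ge1$. Delete the stale requests of $j$, and create $k$ links. Their outer ends are $k$ fixed positions of $A_j$, and their inner ends are free positions of $R_i$. In both cases, remove the $k$ positions from $A_j$ and raise $c_j$ by $k+1$. The gain is at least $k\eta+\zeta-k-1$.

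If the $k$ positions lie in $S_j$, then the value of $S_j$ has strictly increased, and the placement is live for the new template. In $T$, permuting the items within $A_j$ changes no bid. Conditioned on $j$ being major, the $k$ positions therefore all lie in $S_j$ with probability at least $((fa-k)/a)^k\ge(f/2)^k$. By (1), in either case,
$$\pi(j\in W)\le(2/f)^k\exp(k+1-k\eta-\zeta)\le3\epsilon .$$
The first case, applied to each bidder, handles empty rigid sets. The second handles lists that are not full.

*(G3).* Clear $i$ and remove $\Delta$ positions from $A_i$. Every placement with $\sigma(u_i)>\Delta$ is live for the new template. The gain is at least $\Delta/n-\Phi_0(T)\ge n$, so this failure has probability at most $\exp(-n)$.

*(G4).* Two bidders who miss no request cannot have a conflict, since their bundles are disjoint. Having dealt with (G1), we may assume that $i$ and $j$ have no conflict. Fix a link $\{q,q'\}$ in $L_{ji}$. Clear $i$, give her the requests $\{q\}$ and $\{q'\}$, and label these three requests as a conflict. Raise $c_i$ by $\Gamma+1$. Any bundle $S\supseteq\{q,q'\}$ with $\sigma(u_i,S)\ge-\Gamma$ now has positive surplus. The gain is at least $\Gamma-1-\Phi_0(T)\ge n$. Summing over the links bounds this failure by $g\exp(-n)$.

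A union bound over $i$ and $j$ gives total failure probability $O(n^2\epsilon)=O(n^{-2})$. □

The next lemma says that the outer ends cannot be confined to a small predictable set of items.

**Lemma 3.5.** *Let $Q$ be a set of outer ends of one list $L_{ji}$. Let $\mathcal X$ be a set of placements. Suppose that, however the positions outside $Q$ are placed, $\mathcal X$ has conditional probability at most $\beta$ under $\Pr$. Then*
$$\pi(\mathcal X\cap\{\sigma_j\ge0\})\le\frac{3\beta}{\epsilon}\Big(\frac6f\Big)^{|Q|}.$$

*Proof.* Form $T'$ by deleting the links with outer ends in $Q$ and raising $c_j$ by one. The gain is at least $-\eta|Q|-\zeta-1$. Every placement with $\sigma_j\ge0$ is live for $T'$. Moreover, being live for $T'$ does not depend on the items at $Q$. Hence $\Pr[\mathcal X\cap\{\sigma_j\ge0\}]\le\beta\,\delta(T')$, and (1) applies. □

We also need some symmetries of $\pi$. Suppose that $R_j\neq\emptyset$, and let $I$ be a set of bidders $i$ for which $L_{ji}$ is full. Let $E(j,I)\subseteq\Omega$ be the event that the menu of $j$ has a bundle $S$ such that

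- $\sigma(v_j,S)\ge0$, and
- $S$ contains $R_j$ and all outer ends of the lists $L_{ji}$, $i\in I$.

**Lemma 3.6.** *A good placement lies in $E(j,I)$ whenever $j\in W$ and $I\subseteq W\setminus\{j\}$. Furthermore, $E(j,I)$ is invariant under*

1. *permuting the items among the free positions of $R_j$ and the outer ends of the lists $L_{ji}$, $i\in I$;*
2. *for any $i\in I$, permuting the items among the free positions of $R_i$ and the inner ends of $L_{ji}$.*

*Proof.* In a good placement, $S_j$ contains $R_j$ and meets every link in $L_{ji}$. The inner ends lie in $R_i\subseteq S_i$, so $S_j$ contains the outer ends.

Neither kind of permutation changes a bid other than that of $j$. Her menu is therefore unchanged. A bundle $S$ witnessing $E(j,I)$ still contains the required positions, and it has the same value as before. □

### 3.3 Ambiguous Links

In this subsection all random variables are functions of a placement drawn from $\pi$. Entropies use natural logarithms.

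Fix a bidder $i$ with $R_i\ne\emptyset$. Let $r_1,r_2,\dots$ be the items at the free positions of $R_i$. Let $Y$ list the items at both ends of all links in the template. Let $Z_i$ list the items at all remaining positions.

**Lemma 3.7.** *There is $k=k_i<t/2$ with the following property. Let $\nu_i$ be the conditional law of $r_{k+1}$ given $(Z_i,r_1,\dots,r_k)$. In the joint law of $(Z_i,Y,r_1,\dots,r_{k+g})$, replace the last $g$ items by independent samples from $\nu_i$. This changes the law by at most $n^{-4}$ in total variation.*

*Proof.* Permuting the free items changes no bid. So $r_1,r_2,\dots$ are exchangeable given $(Z_i,Y)$. Put
$$h_k=H(r_{k+1}\mid Z_i,r_1,\dots,r_k),\qquad h'_k=H(r_{k+1}\mid Z_i,Y,r_1,\dots,r_k).$$
By exchangeability, $h'_k$ is nonincreasing. Also, every $r_s$ with $s>k$ has conditional law $\nu_i$ given $(Z_i,r_1,\dots,r_k)$. The Kullback–Leibler divergence of the true law from the modified law is therefore
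$$gh_k-\sum_{s=0}^{g-1}h'_{k+s}\ \le\ g(h_k-h'_k)+g(h'_k-h'_{k+g}).$$
Sum over $0\le k<t/2$. By the chain rule, the terms $h_k-h'_k$ add up to at most $H(Y)\le2n^2g\ln m$. The terms $h'_k-h'_{k+g}$ telescope to at most $g\ln m$. So for some $k$ the divergence is at most $6n^2g^2(\ln m)/t\le n^{-8}$. Pinsker's inequality completes the proof. □

Define the set of items that are plausible members of $R_i$:
$$B_i=\{e\in M:\nu_i(e)\ge\epsilon/m\}.$$
Then $\nu_i(M\setminus B_i)\le\epsilon$. The set $B_i$ does not depend on the items at the ends of links. Here and below, a set defined through conditional laws is taken to be empty when the conditioning has $\pi$-probability zero.

We now show that many outer ends of some list $L_{ji}$ are plausible members of $R_i$. This is the step that needs many major bidders.

**Lemma 3.8.** *Outside an event of $\pi$-probability $O(n^{-2})$, every good placement has distinct $i,j\in W$ such that at least $g/(32n)$ outer ends of $L_{ji}$ lie in $B_i$.*

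*Proof.* We exclude three kinds of events. In each, the indices range over the choices for which the rigid sets involved are nonempty and the lists involved are full.

(a) *$E(j,\{l\})$ holds, and more than $g/8$ outer ends of $L_{jl}$ lie outside $B_j$.*

Exchange the item at a given outer end with the item at the last free position of $R_j$. This preserves $B_j$, and by Lemma 3.6 it preserves $E(j,\{l\})$. The last free item lies outside $B_j$ with probability at most $\epsilon$. So the probability that $E(j,\{l\})$ holds and the given outer end lies outside $B_j$ is at most $\epsilon$. By Markov's inequality, the events (a) have total probability at most $8n^2\epsilon$.

(b) *For some set $J$ of bidders and distinct $j,l\in J$, we have $\sigma_j\ge0$, and the set*
$$C_j(J)=B_j\setminus\bigcup_{i\in J\setminus\{j\}}B_i$$
*has size at most $m/K$ and contains at least $3g/4$ outer ends of $L_{jl}$.*

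The set $C_j(J)$ is determined by the items at the other positions. Place these outer ends uniformly, one at a time. Each has at least $m/2$ possible items, so Lemma 3.5 applies with $\beta=2^g(2/K)^{3g/4}$. For fixed $J,j,l$, it gives the bound
$$\frac3\epsilon\Big(\frac{12}f\Big(\frac2K\Big)^{3/4}\Big)^g=\frac3\epsilon\big(768\,n^{-1/20}\big)^g\le\frac3\epsilon\,2^{-g}.$$
There are at most $n^22^n$ choices, so the total is exponentially small.

(c) *For distinct $i,j,l$, the event $E(j,\{i,l\})$ holds, and $B_i$ contains at least $g/(8n)$ outer ends of $L_{jl}$ but fewer than $g/(32n)$ outer ends of $L_{ji}$.*

Independently for each $s\le g$, exchange the items at the $s$-th outer ends of the two lists with probability $1/2$. This preserves $B_i$ and the restriction of $\pi$ to $E(j,\{i,l\})$. Suppose the two lists together have at least $g/(8n)$ outer ends in $B_i$. After the exchanges, the number of these belonging to $L_{ji}$ is a sum of independent indicators with mean at least $g/(16n)$. By Chebyshev's inequality, it is below $g/(32n)$ with probability at most $64n/g$. So the events (c) have total probability at most $64n^4/g$.

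Now take a good placement outside all these events. The sets $C_j(W)$, $j\in W$, are disjoint, and $|W|\ge K$. So some $j\in W$ has $|C_j(W)|\le m/K$. Choose any $l\in W\setminus\{j\}$. By (a) and (b), at least $g/8$ outer ends of $L_{jl}$ lie in $B_j\setminus C_j(W)$. Hence, for some $i\in W\setminus\{j\}$, at least $g/(8n)$ of them lie in $B_i$. If $i=l$ we are done. Otherwise the conclusion follows from (c). □

For a full list $L_{ji}$, write $x=(x_1,\dots,x_g)$ for the items at its inner ends and $y=(y_1,\dots,y_g)$ for the items at its outer ends. Let $V$ consist of $Z_i$, the items $r_1,\dots,r_{k_i}$, and the items at the ends of all links outside $L_{ji}$. In particular, $V$ determines $\nu_i$.

Let $\mu_s$ be the conditional law of $y_s$ given $V$ and the other coordinates of $y$. For an item $e$, put
$$\theta_s(e)=\nu_i\big(\{e':\mu_s(e')\,\nu_i(e)\ge\mu_s(e)\,\nu_i(e')\}\big).$$
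Informally, this is the chance that a sample from $\nu_i$ looks at least as much like an outer end as $e$ does. Call $(V,y)$ *ambiguous* if
$$\sum_{s=1}^g\theta_s(y_s)\ \ge\ D:=n^5/64 .$$

**Lemma 3.9.** *There are distinct bidders $i,j$ such that, with $\pi$-probability at least $1/(4n^3)$, the placement is good, $i,j\in W$, and the pair $(V,y)$ of the list $L_{ji}$ is ambiguous.*

*Proof.* Let $\tau=n^{-14}$. For a full list $L_{ji}$, let $F_s=\{e\in B_i:\theta_s(e)<\tau\}$. If $F_s$ is nonempty, choose $e_0\in F_s$ that minimizes $\mu_s(e)/\nu_i(e)$. Then $\nu_i(F_s)\le\theta_s(e_0)<\tau$. Every item of $B_i$ has mass at least $\epsilon/m$, so $|F_s|\le\tau m/\epsilon$.

The set $F_s$ does not depend on $y_s$. Lemma 3.5, with $|Q|=1$ and $\beta=2\tau/\epsilon$, gives
$$\pi(\sigma_j\ge0,\ y_s\in F_s)\le\frac{36\tau}{f\epsilon^2}\le n^{-5}.$$
By Markov's inequality, the probability that $\sigma_j\ge0$ and more than $g/(64n)$ indices have $y_s\in F_s$ is at most $64n^{-4}$. The total over all lists is $O(n^{-2})$.

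Remove these events and the exceptional event of Lemma 3.8. By Lemma 3.4, the remaining good placements have probability at least $1/(4n)$. In each of them, some distinct $i,j\in W$ have at least $g/(64n)$ indices with $y_s\in B_i\setminus F_s$. For this list, $\sum_s\theta_s(y_s)\ge g\tau/(64n)=D$. Finally, there are fewer than $n^2$ choices of $(i,j)$. □

### 3.4 Proof of Lemma 2.4

Fix $i,j$ as in Lemma 3.9, and let $k=k_i$. Let $\mathcal G$ be the set of triples $(V,y,x)$ that arise from the placements described in that lemma.

Define a distribution $\hat\pi$ on triples as follows. Draw $(V,y)$ from $\pi$, and then draw $x_1,\dots,x_g$ independently from $\nu_i$.

**Claim 3.10.** $\hat\pi(\mathcal G)\ge 1/(4n^3)-n^{-4}$.

*Proof.* Let $r=(r_{k+1},\dots,r_{k+g})$ and $E=E(j,\{i\})$. Exchanging $x$ with $r$ preserves $(V,y)$, and by Lemma 3.6 it preserves $E$. Therefore
$$\frac1{4n^3}\le\pi\big(E,\ (V,y,x)\in\mathcal G\big)=\pi\big(E,\ (V,y,r)\in\mathcal G\big)\le\pi\big((V,y,r)\in\mathcal G\big).$$
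The pair $(V,y)$ is a function of $(Z_i,Y,r_1,\dots,r_k)$. By Lemma 3.7, the last probability is at most $\hat\pi(\mathcal G)+n^{-4}$. □

The $s$-th *flip* of a triple exchanges $x_s$ and $y_s$. In a triple of $\mathcal G$ these $2g$ items are distinct, so its flips generate a copy of the $g$-dimensional hypercube. We call such a copy a *cube*. Distinct cubes are disjoint.

**Claim 3.11.** *Some cube contains more than $(g+1)^n$ triples of $\mathcal G$.*

*Proof.* Call the $s$-th flip *upward* if
$$\mu_s(x_s)\,\nu_i(y_s)\ge\mu_s(y_s)\,\nu_i(x_s).$$
An upward flip does not decrease the $\hat\pi$-mass of the triple, because all other factors in that mass are unchanged.

Under $\hat\pi$, given $(V,y)$, the flips are upward independently, with probabilities $\theta_s(y_s)$. If $(V,y)$ is ambiguous, Chebyshev's inequality shows that fewer than $D/2$ flips are upward with probability at most $4/D$. Let $\mathcal G'$ consist of the triples in $\mathcal G$ with at least $D/2$ upward flips. Every triple of $\mathcal G$ has $(V,y)$ ambiguous, so Claim 3.10 gives
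$$\hat\pi(\mathcal G')\ge\frac1{5n^3}.\tag{2}$$

Suppose that the claim is false. In each cube, consider the subgraph induced by the triples of $\mathcal G'$ and their neighbors. It has at most $(g+1)^{n+1}$ vertices. By the edge-isoperimetric inequality, a subgraph of a hypercube with $b$ vertices has average degree at most $\log_2b$. We can therefore repeatedly delete a vertex of degree at most
$$d=(n+1)\log_2(g+1),$$
orienting its remaining edges away from it. In the resulting orientation, every out-degree is at most $d$.

Each triple of $\mathcal G'$ has at least $D/2-d$ incoming edges from triples of at least its own mass. Each triple is the source of at most $d$ edges. Summing over all cubes gives $(D/2-d)\,\hat\pi(\mathcal G')\le d$. Thus $\hat\pi(\mathcal G')=O(n^{-4}\log n)$, which contradicts (2). □

Take a cube as in Claim 3.11. Its triples share $V$ and the unordered pairs $\{x_s,y_s\}$. The variable $V$ specifies the item at every position except the ends of $L_{ji}$ and some free positions of $R_i$. The free positions of $R_i$ occur in no bid other than that of $i$. The ends of $L_{ji}$ occur in $v_{-i}$ only as unordered pairs. The valuation $u_i$ involves neither kind of position.

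Consequently, all triples of $\mathcal G$ in this cube come from good placements with the same $v_{-i}$, the same menu for $i$, and the same valuation $u=u_i$. Each item of the $g$ pairs is a singleton block of $u$.

Conditions (G3) and (G4) give (T1) and (T2) for these $g$ pairs. Each triple of $\mathcal G$ in the cube gives a different transversal $\{x_1,\dots,x_g\}$. In a corresponding good placement, (G1) shows that this transversal is contained in $S_i$. Moreover,
$$\sigma(u,S_i)\ge\sigma(v_i,S_i)\ge0 .$$
So more than $(g+1)^n$ transversals are contained in bundles of nonnegative surplus under $u$.

The Sauer–Shelah lemma states that a subset of $\{0,1\}^g$ with more than $\sum_{s<n}\binom gs$ elements realizes all $2^n$ patterns on some $n$ coordinates. This sum is at most $(g+1)^n$. Keeping the corresponding $n$ pairs gives (T3), and (T1) and (T2) continue to hold.

The valuations $u$ and $v_{-i}$ come from templates, so they have descriptions of length $poly(n)$. This proves Lemma 2.4. □
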